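\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\loss}{\mathcal{L}}
\newcommand{\bt}{\boldsymbol{\theta}}
\newcommand{\bz}{\boldsymbol{\zeta}}
\newcommand{\bk}{\boldsymbol{\kappa}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bK}{\boldsymbol{K}}
\newcommand{\bW}{\boldsymbol{W}}
\newcommand{\bmo}{\boldsymbol{m}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tn}[1]{\bt^{(#1)}}
\newcommand{\ttn}[1]{\tilde{\bt}^{(#1)}}
\newcommand{\htn}[1]{\hat{\bt}^{(#1)}}
\DeclareMathOperator{\sign}{sign}
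\allowdisplaybreaks

\title{Memory Regularizes Full-Batch Adam Once It Reaches\\
the Minimizers: A Limit of Memoryless Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An optimizer with memory can be approximated by a memoryless iteration with a
correction term. For a vanishing stability constant, this correction predicts that
memory pushes full-batch Adam with $\beta_2>\beta_1$ toward sharper regions and has
no such effect on Lion \citep{CS25}. We determine how long the prediction remains
true when the minimizers form a hypersurface. It describes Adam's motion along the
hypersurface with error $O(h^2\log(1/h))$, where $h$ is the learning rate, until the
minimizers are reached. After that it has the wrong sign. The memoryless iteration
ascends a gradient flow of sharpness, while Adam descends the same flow, and no other
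continuous first-order correction repairs this. The result covers every trajectory
and all fixed $\beta_1\geq 3/4$, $\beta_2>\beta_1^2$, including the defaults. It needs
neither gradient noise nor any assumption on how Adam oscillates. On deep scalar
linear networks, Adam ends within $O(h)$ of the flattest minimum for almost every
initial value of the parameters and of the (small) moment buffers, whereas Lion
typically stays forever at the first minimum it meets.
\end{abstract}

\section{Introduction}

The optimizers used in deep learning average past gradients, and this memory affects
which minimizer they find. \citet{CS25} measure its effect by replacing an algorithm
with memory by a memoryless iteration that carries a correction term. The two
trajectories are $O(h^2)$-close for $O(1/h)$ steps. The constant in this bound depends
on the stability constant $\varepsilon$, but the correction is interpreted in the limit
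$\varepsilon\to0$, and it is used to compare the solutions that the algorithms
eventually return. We ask how far the approximation extends in these two directions.
Three iterations are involved, all full-batch and without weight decay. Operations on
vectors are component-wise.

\begin{example}[Adam with $\varepsilon=0$; \citet{KB15}]\label{ex:adam}
Put $a=1-\beta_1$, $b=1-\beta_2$, and let
$B_n=(1-\beta_2^{n+1})^{1/2}/(1-\beta_1^{n+1})$ be the bias correction. The iteration is
\begin{equation}\label{eq:adam}
\begin{gathered}
\bmo^{(n+1)}=\beta_1\bmo^{(n)}+a\nabla\loss(\tn n),\qquad
\bv^{(n+1)}=\beta_2\bv^{(n)}+b\,\nabla\loss(\tn n)^2,\\
\tn{n+1}=\tn n-hB_n\,\bmo^{(n+1)}\big/\sqrt{\bv^{(n+1)}}+\bxi^{(n)}.
\end{gathered}
\end{equation}
Standard Adam has $\bmo^{(0)}=\bv^{(0)}=\bxi^{(n)}=0$. More generally, we call a run
\emph{admissible} if $\|\bmo^{(0)}\|,\|\bv^{(0)}\|\leq h^2$, $\bv^{(0)}\geq0$, and
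$\sum_{n\geq0}\|\bxi^{(n)}\|\leq h^3$.
\end{example}

\begin{example}[Memoryless Adam; \citet{CS25}]\label{ex:memoryless}
In the limit $\varepsilon\to0$, the memoryless approximation of Adam is
$\ttn0=\tn0$ and
\begin{equation}\label{eq:memoryless}
\ttn{n+1}=\ttn n-h\sign\nabla\loss(\ttn n)
+h^2\Delta_n\frac{\nabla\|\nabla\loss\|_1}{|\nabla\loss|}(\ttn n).
\end{equation}
Here $\Delta_n=\tau_n(\beta_2)-\tau_n(\beta_1)$, with
$\tau_n(\beta)=\sum_{k=0}^nk\beta^k/\sum_{k=0}^n\beta^k$. It converges exponentially fast to
\[
\Delta=\frac{\beta_2}{1-\beta_2}-\frac{\beta_1}{1-\beta_1}.
\]
The default $(\beta_1,\beta_2)=(0.9,0.999)$ gives $\Delta=990$, and $(0.9,0.95)$ gives
$\Delta=10$.
\end{example}

\begin{example}[Lion; \citet{Chen23}]\label{ex:lion}
For $\rho_1,\rho_2\in(0,1)$, put $w_0=1-\rho_1$ and
$w_k=\rho_1(1-\rho_2)\rho_2^{k-1}$ for $k\geq1$. The iteration is
\[
\tn{n+1}=\tn n-h\sign\Bigl(\sum_{k=0}^nw_k\nabla\loss(\tn{n-k})\Bigr).
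\]
The case $\rho_1=\rho_2$ is Signum.
\end{example}

Iteration \eqref{eq:memoryless} is preconditioned descent on the modified loss
$\loss-h\Delta_n\|\nabla\loss\|_1$, while the correction for Lion vanishes as
$\varepsilon\to0$. Two conclusions are drawn from this in \citep[Section~4]{CS25}.
Memory anti-regularizes Adam when $\Delta>0$, but not Lion. And Adam with
$\beta_1=\beta_2$, which has the same correction as Signum, should resemble Signum.

We show that, for losses with a hypersurface of minimizers, these conclusions cannot be
extended past the time at which the hypersurface is reached. From then on, Adam follows
a flow that \emph{decreases} sharpness, whatever the sign of $\Delta$. The drift is
caused by memory alone, since sign descent has no drift at all on these losses. To our
knowledge, earlier proofs that Adam reduces sharpness require gradient noise and
$\beta_2\to1$ \citep{LWL25,ZWLL26}, and the available full-batch descriptions are
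heuristic \citep{Cohen25,RC26}. The obstacle is that Adam with fixed momentum parameters
can oscillate irregularly, with spikes separated by long quiet stretches. Instead of
identifying the oscillation, we prove an inequality that holds along every trajectory.

Section~\ref{sec:intuition} explains the change of sign in two dimensions.
Section~\ref{sec:theory} describes Adam's trajectories.
Section~\ref{sec:application} compares Adam with Lion and Signum, and
Section~\ref{sec:lower} derives the lower bounds for memoryless approximation.
Limitations are discussed in Section~\ref{sec:limits} and earlier work in
Appendix~\ref{app:related}. The remaining appendices contain the proofs.

\subsection{Notation}

The norm $\|\cdot\|$ is Euclidean, $\one=(1,\ldots,1)$, and $t_+=\max(t,0)$. Positive
constants $c,C$, and those implied by $O(\cdot)$, may change from line to line. They may
depend on the loss, the momentum parameters, the fixed horizons and (locally uniformly)
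the initial point. They do not depend on $h$, on the iteration index, or on the
admissible run. The learning rate is always smaller than a constant of this kind.

\section{Building Intuition: One Coefficient, Two Signs}\label{sec:intuition}

This section is heuristic. Take $\loss(\bt)=\frac12(\theta_1\theta_2-1)^2$ on the
positive quadrant. The flattest minimizer is the one with $\theta_1=\theta_2$. The two
partial derivatives always have the same sign, so sign descent conserves the imbalance
$\theta_1-\theta_2$.

Suppose the recent iterates are $\tn k=\bz+hx_k\one$, where $\bz$ is a minimizer. Up to
a common factor $1+O(h)$, the two coordinates of the gradient are proportional to
$x_k(1+hx_k/\zeta_2)$ and $x_k(1+hx_k/\zeta_1)$. Define
\begin{equation}\label{eq:scalars}
\begin{gathered}
p_n^2=b\sum_{k=0}^n\beta_2^{n-k}x_k^2,\qquad
\omega_{n,k}=\frac{a\beta_1^{n-k}x_k}{p_n},\qquad
\pi_{n,k}=\frac{b\beta_2^{n-k}x_k^2}{p_n^2},\\
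u_n=\sum_{k=0}^n\omega_{n,k},\qquad
q_n=\sum_{k=0}^n\pi_{n,k}x_k,\qquad
D_n=\sum_{k=0}^n\omega_{n,k}x_k-u_nq_n .
\end{gathered}
\end{equation}
Ignoring bias correction, Adam's update for the gradients $x_k(1+\delta x_k)$ is
$u_n+\delta D_n+O(\delta^2)$. Since $1/\zeta_2-1/\zeta_1=\zeta_1-\zeta_2$, each step
multiplies the imbalance by about $1-h^2D_n$. So memory regularizes when $D_n>0$.

During descent, $x_k\approx x_n+(n-k)$ with $x_n$ large, and one finds
$D_n\approx-\Delta$. This is the prediction of \eqref{eq:memoryless}. Near the
minimizers, the simplest motion is the two-cycle $x_k=(-1)^kr_1/2$, where
$r_l=(1-\beta_l)/(1+\beta_l)$. On this cycle,
\[
D_n\to\tfrac12r_1(1-r_1r_2)>0 .
\]
Adam need not approach the cycle, and $D_n$ has no fixed sign in general. The main step
below is that, after the descent, every trajectory satisfies
\begin{equation}\label{eq:key}
\sum_{j=k}^nD_j\;\geq\;c\sum_{j=k}^np_j-C
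\end{equation}
on every time interval. We also show that all error terms add up to at most
$O(h)(1+\sum_jp_j)$, so they cannot dominate the drift even in long quiet stretches.

\section{General Theory: The Effect of Memory near the Minimizers}\label{sec:theory}

\begin{assumption}[Hypersurface of minimizers]\label{ass:loss}
The loss is $\loss=f^2/2$ on an open convex set $\mathcal D\subset\R^d$, where
$f\in C^3(\mathcal D)$ and $\partial_if>0$ for all $i$. The set $\Gamma=\{f=0\}$ is nonempty.
\end{assumption}

A smooth nonnegative loss that vanishes on a hypersurface, with nonzero curvature across
it, has the form $f^2/2$ locally. Since all three algorithms commute with sign changes of
coordinates, the condition on $\partial_if$ only says that the normal has no zero component.

\begin{assumption}[Momentum parameters]\label{ass:beta}
$3/4\leq\beta_1<1$ and $\beta_1^2<\beta_2<1$.
\end{assumption}

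\subsection{The Sharpness Flow}

Let $\mathcal U$ be the open set of $\bt\in\mathcal D$ for which the line $\bt+\R\one$
meets $\Gamma$. Each such point has a unique decomposition
\[
\bt=\Pi(\bt)+\chi(\bt)\one,\qquad\Pi(\bt)\in\Gamma.
\]
Put $S=\|\nabla f\|_1=\one^\top\nabla f$. By the implicit function theorem, $\Pi$ and
$\chi$ are $C^3$, and $\nabla\chi=(\nabla f/S)\circ\Pi$. The Jacobian
$\partial\Pi=I-\one\nabla\chi^\top$ is constant along each line and has kernel $\R\one$.
Sign descent conserves $\Pi$ exactly.

The function $S$ measures sharpness in the $\ell_\infty$ geometry. Indeed,
$\|\nabla\loss\|_1=|f|S$ everywhere, and on $\Gamma$
\[
S^2=\max_{\|\bw\|_\infty\leq1}\bw^\top\nabla^2\loss\,\bw,\qquad
S=\sum_i(\partial_{ii}\loss)^{1/2}.
\]
Define $\kappa_i=\partial_iS/\partial_if$ and $\bK=(\partial\Pi)\bk$. On $\Gamma$, the
field $\bK$ is tangent, and $\sum_i\partial_if\,K_iw_i=\nabla S^\top\bw$ for every tangent
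vector $\bw$. Thus $\bK$ is the gradient of $S|_\Gamma$ in the metric
$\sum_i\partial_if\,d\theta_i^2$.

Fix $\tn0\in\mathcal U\setminus\Gamma$, and put $\bz_0=\Pi(\tn0)$ and
$T_0=|\chi(\tn0)|$. We use two curves:
\[
\bar\bt(t)=\bz_0+\sign(\chi(\tn0))\,(T_0-t)_+\one,\qquad\text{and}\qquad
\dot\bz=-\bK(\bz),\quad\bz(0)=\bz_0 .
\]
The first is the limit of sign descent, which reaches $\Gamma$ at time $T_0$. The second
stays in $\Gamma$ and decreases $S$. Let $\Sigma>0$ be such that $\bz$ exists on
$[0,\Sigma]$. We allow $\Sigma=\infty$ if $\bz$ converges to a local minimizer $\bz_*$ of
$S|_\Gamma$ with positive definite Hessian.

\subsection{Approximation Bound}

\begin{theorem}[Every trajectory follows the sharpness flow]\label{th:adam}
Let Assumptions~\ref{ass:loss} and~\ref{ass:beta} hold. For every admissible run of Adam
there are an index $n_0=T_0/h+O(\log(1/h))$ and a nondecreasing clock $\sigma_n$, equal to
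zero for $n\leq n_0$ and with increments at most $Ch^2$, with the following properties.
\begin{enumerate}
\item[(a)] For fixed $T$ and all $n\leq T/h$, we have $\tn n=\bar\bt(nh)+O(h\log(1/h))$ and
\begin{equation}\label{eq:finite}
\Pi(\tn n)=\bz_0+h\Delta\int_0^{\min(nh,T_0)}\bK(\bar\bt(t))\,dt-\sigma_n\bK(\bz_0)
+O(h^2\log(1/h)).
\end{equation}
\item[(b)] For all $n\geq n_0$, as long as $\sigma_{n-1}\leq\Sigma$,
\[
\|\tn n-\bz(\sigma_n)\|\leq Ch
\qquad\text{and}\qquad
c\,G_n-Ch^2\leq\sigma_n\leq C\,G_n+Ch^2,
\]
where $G_n=h\sum_{j=n_0}^{n-1}\|\nabla\loss(\tn j)\|_1$.
\end{enumerate}
\end{theorem}

The proof occupies Appendices~\ref{app:expansion}--\ref{app:adam}. The integral in
\eqref{eq:finite} is the anti-regularization found in \citep{CS25}. It stops accumulating
at time $T_0$ and has total size $O(h)$. Afterwards sharpness never rises by more than
$O(h)$, and Adam advances along the descending flow in proportion to its accumulated
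gradient norm. The next result shows that this advance stops only in exceptional cases.

\begin{theorem}[The clock does not stop]\label{th:clock}
In the setting of Theorem~\ref{th:adam}, let $\Sigma=\infty$.
\begin{enumerate}
\item[(a)] Every admissible run either converges to a point of $\Gamma$, or has
$\sigma_n\to\infty$ and $\limsup_n\|\tn n-\bz_*\|\leq Ch$.
\item[(b)] Let $\bxi^{(n)}\equiv0$. The initial states
$(\tn0,\bmo^{(0)},\bv^{(0)})\in\mathcal U\times\R^d\times(0,\infty)^d$ from which Adam
converges to a point of $\Gamma$ have Lebesgue measure zero.
\item[(c)] Let $\bmo^{(0)}=\bv^{(0)}=0$ and fix any $J\geq3$. Let the $\bxi^{(n)}$ be
independent and uniform in the centered balls of radii $h^J/(n+2)^2$. With probability at
least $1-h$,
\[
\sigma_n\geq c\,\frac{h^2(n-n_0)}{\log(n/h)}-Ch^2\qquad\text{for all }n\geq n_0,
\]
and therefore $\|\tn n-\bz_*\|\leq Ch$ for all $n\geq Ch^{-2}\log^2(1/h)$.
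\end{enumerate}
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:clock}. The perturbation in (c) has total length at most
$h^J$ over the entire run, and serves only to rule out convergence. If $\bz_0\neq\bz_*$,
the number of steps is optimal up to the logarithms, because $\sigma_n\leq Ch^2n$.

\section{Application: Adam, Lion and Signum in the Long Run}\label{sec:application}

Lion moves along $\Gamma$ only when its coordinates disagree about the sign of the
averaged gradient. From most initial points this never happens.

\begin{theorem}[Lion stays where it lands]\label{th:lion}
Under Assumption~\ref{ass:loss}, start Lion from a uniformly random point of a closed ball
in $\mathcal U\setminus\Gamma$. With probability tending to one as $h\to0$, we have
$\Pi(\tn n)=\bz_0$ for all $n\geq0$, and $\|\tn n-\bz_0\|\leq Ch$ for all $n\geq T_0/h$.
\end{theorem}

The proof is in Appendix~\ref{app:lion}.

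\begin{example}[Deep scalar linear network]\label{ex:product}
Let $f(\bt)=\theta_1\cdots\theta_d-1$ on $\mathcal D=(0,\infty)^d$, $d\geq2$. Then
$\mathcal U=\mathcal D$, and $S=\sum_i1/\theta_i$ on $\Gamma$. In the coordinates
$t_i=\log\theta_i$, this is $\sum_ie^{-t_i}$ on the hyperplane $\sum_it_i=0$, a coercive
function with positive definite Hessian. Hence $\bz(\sigma)\to\one$ from every $\bz_0$,
and we may take $\Sigma=\infty$. Outside the null set of Theorem~\ref{th:clock}(b), an
admissible unperturbed run of Adam ends at sharpness $d+O(h)$, and $d$ is the global
minimum of $S|_\Gamma$. Lion typically ends at sharpness $S(\bz_0)+O(h)$, which can be
arbitrarily large.

For $d=2$ we have $K_1-K_2=\theta_1-\theta_2$ on $\Gamma$. Up to $O(h)$, the initial
imbalance is therefore multiplied by $e^{-\sigma_n}$ under Adam and by $1$ under Lion.
By Theorem~\ref{th:lower} below, if $\Delta\geq1$ and $n=O(h^{-2})$, the memoryless
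approximation of Adam multiplies it by $e^{+\Delta h^2n}$.
\end{example}

In this example, the long-run ranking of Adam and Lion is the opposite of the one suggested
by their correction terms. Moreover, Assumption~\ref{ass:beta} allows $\beta_1=\beta_2$. So
Adam and Signum can have identical correction terms and select minimizers a distance of
order one apart.

\section{Further Implications}\label{sec:lower}

\subsection{The Exact Horizon of the Memoryless Approximation}

\begin{theorem}[The memoryless iteration runs the flow backward]\label{th:lower}
In the setting of Theorem~\ref{th:adam}, let $\Delta\geq1$.
\begin{enumerate}
\item[(a)] For fixed $T$ and all $n\leq T/h$, iteration \eqref{eq:memoryless} is well
defined and
\[
\Pi(\ttn n)-\Pi(\tn n)=\bigl[h\Delta\,(nh-T_0)_++\sigma_n\bigr]\bK(\bz_0)+O(h^2\log(1/h)).
\]
\item[(b)] If $\bz$ exists on $[-\Sigma',0]$, then
$\|\ttn n-\bz(-\Delta h^2n)\|\leq Ch$ for $2T_0/h\leq n\leq\Sigma'/(\Delta h^2)$.
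\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:lower}. Suppose that $\bK(\bz_0)\neq0$. Since
$0\leq\sigma_n\leq Ch^2(n-n_0)_+$, the largest error along $\Gamma$ satisfies
\[
\max_{n\leq T/h}\|\Pi(\ttn n)-\Pi(\tn n)\|=
\begin{cases}
O(h^2\log(1/h))&\text{for }T\leq T_0,\\
\Theta(h)&\text{for every fixed }T>T_0,\\
\Theta(1)&\text{for }T=t/h\text{ with small fixed }t>0.
\end{cases}
\]
The last line holds because $S(\bz(-\Delta t))>S(\bz_0)\geq S(\bz(\sigma_n))$. An error of
order $h$ is as large as the whole effect of the correction term, and it remains after the
oscillation across $\Gamma$ has been projected out.

For fixed $h$ and $n$, the iterates of AdamW and of its memoryless approximation converge
to $\tn n$ and $\ttn n$ as $\varepsilon$ and the weight decay tend to zero, since no
denominator vanishes along the limiting trajectories. The two lower bounds therefore also
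hold for the supremum over positive $\varepsilon$ and weight decay. In particular, for
$T>T_0$ the $O(h^2)$ bound of \citep[Section~3.2]{CS25} cannot be replaced by any $o(h)$
bound that is uniform in these parameters.

\subsection{Other Correction Terms}

One might hope that a different modified loss describes both phases. This is impossible,
even if the correction is allowed to be singular at $\Gamma$ and is not a gradient.

\begin{corollary}\label{cor:none}
Let Assumptions~\ref{ass:loss} and~\ref{ass:beta} hold, let $\beta_2>\beta_1$, and suppose
$\bK$ does not vanish identically on $\Gamma$. There is no continuous
$\bW\colon\mathcal U\setminus\Gamma\to\R^d$ with the following property. For every
$\tn0\in\mathcal U\setminus\Gamma$ and every $T$, along some sequence $h\to0$, the iteration
\[
\htn{n+1}=\htn n-h\sign\nabla\loss(\htn n)-h^2\bW(\htn n),\qquad\htn0=\tn0,
\]
is defined and tracks standard Adam, in the sense that $\htn n-\tn n=o(1)$ and
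$\Pi(\htn n)-\Pi(\tn n)=o(h)$ uniformly in $n\leq T/h$.
\end{corollary}

The proof is also in Appendix~\ref{app:lower}.

\section{Limitations and Future Directions}\label{sec:limits}

The results do not contradict the theorems of \citep{CS25}, in which $\varepsilon$ is fixed.
Nor do they conflict with the experiments there that stop at a positive loss threshold. We
confirm the prediction during descent, and the later drift can be slow: for the default
parameters, $D_n\approx0.026$ on the two-cycle, against $-990$ during descent. Our statements
concern sharpness, and we make no claim about test error.

The proofs use that all coordinates of the gradient share one scalar factor, which fails
when the minimizers have higher codimension. They give no explicit threshold for $h$ and no
explicit range of positive $\varepsilon$. The condition $\beta_1\geq3/4$ comes from the
constants in Appendix~\ref{app:sign}, and we do not know whether \eqref{eq:key} holds for
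smaller $\beta_1$.

Finally, Theorems~\ref{th:adam}, \ref{th:clock}(a) and~\ref{th:lower} and
Corollary~\ref{cor:none} apply to standard Adam from every initial point in
$\mathcal U\setminus\Gamma$. To exclude convergence, however, we need either generic initial
buffers or a small perturbation. It remains open whether a generic $\tn0$ with exactly zero
buffers suffices.

\appendix

\section{Related Literature}\label{app:related}

The anti-regularizing term was found for Adam by \citet{CKS24} and placed in a general theory
of memory by \citet{CS25}. \citet{CS26} argue, within the memoryless approximation, that
mini-batch noise can reverse its dependence on $\beta_2$. The reversal proved here occurs in
full-batch training and is a failure of that approximation.

The closest rigorous results on the long-run bias are stochastic. \citet{LWL25} show that
under label noise, with $1-\beta_2=\Theta(h^2)$, Adam reduces
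$\sum_i(\partial_{ii}\loss)^{1/2}$. \citet{ZWLL26} extend this to
$1-\beta_2=\Theta(h^\alpha)$ with $1<\alpha<2$, and find an additional drift at $\alpha=1$.
Both works allow any codimension. We obtain the same sharpness measure in codimension one,
with fixed $\beta_2$ and no noise. Following a projection onto the minimizers, as they do and
as we do, goes back to \citet{K91}.

The idea that deterministic oscillation reduces sharpness is also known. \citet{ALP22} prove it
for normalized gradient descent, and the use of a tiny perturbation in
Theorem~\ref{th:clock}(c) follows their work. Adaptive methods oscillate at the edge of stability
\citep{Cohen22}. Central flows \citep{Cohen25} predict the resulting drift for RMSProp, and rod
flows \citep{RC26} model it for Adam. These models are derived heuristically and tested
numerically.

Cycles and spikes of Adam are studied in \citep{BW,MWE22,FY26}. In particular, \citet{FY26}
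reduce rank-one quadratics to a scalar system, prove contraction below the stability threshold
with a time-varying Lyapunov function, and exhibit exceptional contracting orbits. The variable
$\nu_n$ in Lemma~\ref{lem:amplitude} is a multiple of their normalized momentum coordinate, and
our energy plays the role of their Lyapunov function. On a quadratic, sharpness is constant, so
the question of its drift does not arise. Finally, Lemma~\ref{lem:margin} is in the spirit of the
almost-everywhere periodicity of piecewise affine contractions \citep{NPR18}. We give a direct
proof.

\section{Expansion of Adam's Update}\label{app:expansion}

Replacing $\bt$ by $-\bt$ and $f$ by $-f(-\,\cdot\,)$ if necessary, assume $\chi(\tn0)=T_0>0$.
Let $\mathcal C\subset\mathcal U$ be a compact neighborhood of the segment $[\tn0,\bz_0]$ and of
the closure of $\bz([0,\Sigma))$. In Appendices~\ref{app:expansion} and~\ref{app:sign}, a
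statement about step $n$ presumes that $\tn0,\ldots,\tn n\in\mathcal C$. Steps will have length
$O(h)$, so $\tn{n+1}$ then lies in a fixed, slightly larger compact subset of $\mathcal U$.

Put $x_n=\chi(\tn n)/h$ and $\Pi_n=\Pi(\tn n)$, and define the quantities in \eqref{eq:scalars}
from this sequence. Note that $\pi_{n,\cdot}$ is a probability vector and that
$\beta_2^{-n}p_n^2$ is positive and nondecreasing. Fix $\varrho\in(\beta_1/\sqrt{\beta_2},1)$ and
put
\begin{gather*}
\alpha_n=\pi_{n,n}=\frac{bx_n^2}{p_n^2},\qquad
\iota_n=\frac{\|\bxi^{(n)}\|}{h^3},\qquad
e_n=\sum_{k=0}^n\varrho^{n-k}(\sqrt{\alpha_k}+\iota_k),\\
\ell_{k,n}=\sum_{j=k}^{n-1}e_j,\qquad
R_n=\sum_{k=0}^n\pi_{n,k}\ell_{k,n}^2 .
\end{gather*}
The number $e_n$ will bound both the size of step $n$ and its error terms. Since $\alpha_0=1$ and
$|\omega_{n,k}|\leq ab^{-1/2}(\beta_1/\sqrt{\beta_2})^{n-k}\sqrt{\alpha_k}$, we have
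\begin{equation}\label{eq:weights}
\varrho^n\leq e_n\leq C,\qquad\ell_{k,n}\leq C(n-k),\qquad
\sum_k|\omega_{n,k}|(1+n-k)^2\leq Ce_n .
\end{equation}

Write $f=\chi\bar S$, where $\bar S=\int_0^1S(\Pi+t\chi\one)\,dt>0$. Then
\[
\partial_i\loss=\chi\exp(\phi_i),\qquad
\phi_i=\log(\bar S\,\partial_if)\in C^2,\qquad
\one^\top\nabla\phi_i=\kappa_i+\one^\top\nabla\log\bar S .
\]
The last summand does not depend on $i$. Fix $n$ and $i$, and put
$\eta_k=\phi_i(\tn k)-\phi_i(\tn n)$ and $U_{n,i}=(\theta_i^{(n)}-\theta_i^{(n+1)})/h$. Divide
the numerator and denominator in \eqref{eq:adam} by $hp_n\exp\phi_i(\tn n)$. This gives
\[
U_{n,i}=B_n\,\frac{\sum_k\omega_{n,k}\exp(\eta_k)+O(h^2e_n)}
{\bigl(\sum_k\pi_{n,k}\exp(2\eta_k)+O(h^2)\bigr)^{1/2}}+O(h^2e_n).
\]
The three errors come from $\bmo^{(0)}$, $\bv^{(0)}$ and $\bxi^{(n)}$; for the first two we used
$hp_n\geq\sqrt b\,\beta_2^{n/2}T_0$. The $\eta_k$ are bounded, so the denominator is bounded below
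and $|U_{n,i}|\leq Ce_n$. Consequently,
\begin{equation}\label{eq:path}
|\eta_k|+\|\tn k-\tn n\|+h|x_k-x_n|\leq Ch\,\ell_{k,n}.
\end{equation}
Expanding the exponentials and the square root, with \eqref{eq:weights} and \eqref{eq:path}, yields
\begin{equation}\label{eq:expand}
U_{n,i}=B_n\Bigl[u_n+\sum_k(\omega_{n,k}-u_n\pi_{n,k})\eta_k\Bigr]+O\bigl(h^2(1+R_n)e_n\bigr).
\end{equation}
The sum is $O(h(1+R_n)e_n)$. A shift by $t\one$ adds $t$ to $\chi$ and preserves $\Pi$, so
\begin{equation}\label{eq:rough}
x_{n+1}=x_n-B_nu_n+O\bigl(h(1+R_n)e_n\bigr),\qquad
\Pi_{n+1}=\Pi_n+O\bigl(h^2(1+R_n)e_n\bigr).
\end{equation}

In a quiet stretch, the weights $\pi_{n,k}$ can concentrate on the distant past, so a bound on $R_n$
requires an argument. Call an index $j$ \emph{active} if $|x_j|\geq p_j/2$, and \emph{quiet}
otherwise. The index $0$ is active.

\begin{lemma}\label{lem:quiet}
There is $\gamma<1$ such that the following statements hold.
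\begin{enumerate}
\item[(i)] If $j$ is quiet, then $p_j\leq\min(C,\gamma p_{j-1})$. If $j$ is active, then
$p_{j+1}\geq c$.
\item[(ii)] $\sum_{j=k}^ne_j\leq C+C\sum_{j=k}^np_j$ for all $k\leq n$.
\item[(iii)] $R_n\leq C$.
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{eq:weights} and \eqref{eq:path}, $|x_k|\leq|x_j|+C(j-k)$ for $k\leq j$. Minkowski's
inequality, and the definition of $\pi_{j,k}$ together with $bx_j^2\leq p_j^2$, give respectively
\begin{equation}\label{eq:apriori}
p_j\leq|x_j|+C,\qquad R_j\leq C(1+p_j^{-2}).
\end{equation}
If $j$ is quiet, the first inequality gives $p_j\leq C$. Also
$p_j^2\leq\beta_2p_{j-1}^2+bp_j^2/4$. This proves the first half of (i), with
$\gamma^2=\beta_2/(1-b/4)$.

We prove the rest by induction. Suppose that $R_j\leq\bar R$ for all $j\leq n$, where $\bar R\geq1$
is chosen below; note that $R_0=0$. In this proof, $c$ and $C$ do not depend on $\bar R$, and $h$ is
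small in terms of $\bar R$. We have
\[
ax_j/p_j=u_j-\beta_1(p_{j-1}/p_j)u_{j-1},\qquad\beta_1p_{j-1}\leq p_j,
\]
where terms with index $-1$ are zero. Hence $\sqrt{\alpha_j}\leq C(|u_j|+|u_{j-1}|)$. Bound $u_j$ and
$u_{j-1}$ by \eqref{eq:rough}, using $B_j\geq c$, $e_{j-1}\leq e_j/\varrho$, and
$|x_{j-1}|+|x_j|+|x_{j+1}|\leq Cp_{j+1}$. The result is
\begin{equation}\label{eq:alpha}
\sqrt{\alpha_j}\leq Cp_{j+1}+Ch\bar R\,e_j\qquad(j\leq n).
\end{equation}
An active $j$ has $\alpha_j\geq b/4$, so \eqref{eq:alpha} gives the second half of (i). Inserting
\eqref{eq:alpha} in $e_j=\varrho e_{j-1}+\sqrt{\alpha_j}+\iota_j$ gives
\[
e_j\leq\tfrac{1+\varrho}2\,e_{j-1}+Cp_{j+1}+C\iota_j .
\]
Sum over $k\leq j<n$ and use $e_{k-1},e_n\leq C$ and $\sum_j\iota_j\leq1$. This proves (ii).

Let $j\leq n$ be the last active index. By (i) and \eqref{eq:apriori}, $R_{j+1}\leq C$. The indices
$j+1,\ldots,n$ are quiet, so (i) and (ii) give $\ell_{j+1,n+1}\leq C$. Since
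$\pi_{n+1,k}\leq\pi_{j+1,k}$ for $k\leq j$,
\[
R_{n+1}\leq2R_{j+1}+2\ell_{j+1,n+1}^2\leq C_1,
\]
with $C_1$ independent of $\bar R$. Taking $\bar R=C_1+1$ closes the induction.
\end{proof}

\begin{lemma}[One step]\label{lem:step}
We have $|D_n|\leq Ce_n$, $|q_n-x_n|\leq C$, and
\[
x_{n+1}=x_n-B_nu_n+O(he_n),\qquad
\Pi_{n+1}=\Pi_n-h^2B_nD_n\bK(\tn n)+O(h^3e_n).
\]
\end{lemma}

\begin{proof}
The weights $\omega_{n,k}-u_n\pi_{n,k}$ sum to zero. By this, \eqref{eq:weights} and
Lemma~\ref{lem:quiet}(iii),
\begin{equation}\label{eq:centered}
D_n=\sum_k(\omega_{n,k}-u_n\pi_{n,k})(x_k-x_n),\qquad
\sum_k\bigl(|\omega_{n,k}|+|u_n|\pi_{n,k}\bigr)(1+\ell_{k,n}^2)\leq Ce_n .
\end{equation}
The first three claims follow from \eqref{eq:path}, \eqref{eq:rough}, \eqref{eq:centered} and
$R_n\leq C$. Summing the second relation in \eqref{eq:rough} gives
$\tn k-\tn n=h(x_k-x_n)\one+O(h^2\ell_{k,n})$. By Taylor's theorem,
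\[
\eta_k=h(x_k-x_n)\,\one^\top\nabla\phi_i(\tn n)+O\bigl(h^2(1+\ell_{k,n}^2)\bigr).
\]
Insert this in \eqref{eq:expand} and use \eqref{eq:centered}. For some scalar $t=O(h)$, we obtain
\[
\tn{n+1}=\tn n+t\one-h^2B_nD_n\bk(\tn n)+O(h^3e_n).
\]
Applying $\Pi$ removes $t\one$ and gives the last claim.
\end{proof}

\begin{lemma}[Descent]\label{lem:descent}
There is $n_0=T_0/h+O(\log(1/h))$ such that, for $n\leq n_0$, the iterates lie in $\mathcal C$,
$\tn n=\bar\bt(nh)+O(h\log(1/h))$, and
\begin{equation}\label{eq:descent}
\Pi_n=\bz_0+h\Delta\int_0^{nh}\bK(\bar\bt(t))\,dt+O(h^2\log(1/h)).
\end{equation}
For $n\geq n_0$, the numbers $x_n$, $p_n$ and $q_n$ are $O(1)$, and $B_n=1+O(h)$.
\end{lemma}

\begin{proof}
Let $w^{(l)}_{n,k}=(1-\beta_l)\beta_l^{n-k}/(1-\beta_l^{n+1})$, and suppose that $|x_n|\geq X$ for a
large constant $X$. From $|x_k-x_n|\leq C(n-k)$ we get
$p_n^2=(1-\beta_2^{n+1})x_n^2(1+O(1/|x_n|))$, and then
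\begin{equation}\label{eq:far}
B_n\omega_{n,k}=w^{(1)}_{n,k}\Bigl(\sign x_n+O\Bigl(\frac{1+n-k}{|x_n|}\Bigr)\Bigr),\qquad
\pi_{n,k}=w^{(2)}_{n,k}\Bigl(1+O\Bigl(\frac{(1+n-k)^2}{|x_n|}\Bigr)\Bigr).
\end{equation}
Since $\chi$ is bounded on $\mathcal C$, we have $h\leq C/|x_n|$. So Lemma~\ref{lem:step} gives
\begin{equation}\label{eq:unit}
x_{n+1}=x_n-\sign x_n+O(1/|x_n|).
\end{equation}
Choose $X\geq2$ so that this error is at most $1/2$, and let $n_0$ be the first index with $x_n<X$.

Before $n_0$, the sequence decreases by at least $1/2$ per step. Hence $n_0\leq2T_0/h$ and
$\sum_{n<n_0}1/x_n=O(\log(1/h))$. Summing \eqref{eq:unit} gives $x_n=x_0-n+O(\log(1/h))$ for
$n\leq n_0$, and with it the value of $n_0$. Also $\Pi_n=\bz_0+O(h)$ by \eqref{eq:rough}. This proves
the estimate for $\tn n$ and shows, by induction, that the iterates stay in $\mathcal C$.

For $k\leq n<n_0$, \eqref{eq:unit} gives $x_k-x_n=(n-k)(1+O(1/x_n))$. With \eqref{eq:centered} and
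\eqref{eq:far},
\[
B_nD_n=\sum_k\bigl(w^{(1)}_{n,k}-w^{(2)}_{n,k}\bigr)(n-k)+O(1/x_n)=-\Delta_n+O(1/x_n).
\]
Now sum the formula for $\Pi_{n+1}$ in Lemma~\ref{lem:step}. Since $\bK$ is Lipschitz on $\mathcal C$
and $\sum_n|\Delta_n-\Delta|<\infty$, we obtain \eqref{eq:descent}.

After $n_0$, the increments of $x_n$ are bounded, and by \eqref{eq:unit} $|x_n|$ decreases whenever it
is at least $X$. So $x_n=O(1)$. The bounds on $p_n$ and $q_n$ follow from \eqref{eq:apriori} and
Lemma~\ref{lem:step}. Finally, $B_n\to1$ exponentially fast and $n_0\geq c/h$.
\end{proof}

\section{The Sign of the Drift}\label{app:sign}

We first bound the height of the spikes, with an explicit constant.

\begin{lemma}\label{lem:amplitude}
For every $P$ there is $N$ with the following property. Suppose that $z_n$, $\mu_n$ and $p_n>0$, for
$-N\leq n\leq0$, are bounded in absolute value by $P$, and that for $-N<n\leq0$
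\[
\mu_n=\beta_1\mu_{n-1}+az_n,\qquad
p_n^2=\beta_2p_{n-1}^2+z_n^2,\qquad
\Bigl|z_n-z_{n-1}+\frac{\mu_{n-1}}{p_{n-1}}\Bigr|\leq\frac1N .
\]
Then $|z_0|\leq1.16\,a$.
\end{lemma}

\begin{proof}
Write $\beta=\beta_1$.

\emph{Step 1: small $p_n$.} Let $-N+2\leq n\leq-1$ and $p_n\leq a/2$. Put $t=\beta p_{n-1}\leq p_n$
and $\epsilon_k=z_{k+1}-z_k+\mu_k/p_k$. Eliminating $\mu_n$ and $\mu_{n-1}$ gives
\[
z_{n+1}=-(a-p_n-t)\frac{z_n}{p_n}-p_{n-1}\frac{\beta z_{n-1}}{p_n}
+\epsilon_n-\frac t{p_n}\epsilon_{n-1}.
\]
Here $|z_n|\leq p_n$ and $\beta|z_{n-1}|\leq t\leq p_n$. Also $0\leq a-p_n-t\leq a-2t$, and
$p_{n-1}\leq2t$ because $\beta\geq1/2$. Hence $|z_{n+1}|\leq a+2/N$.

\emph{Step 2: a limiting orbit.} If the lemma fails for every $N$, a diagonal subsequence converges to
bounded sequences indexed by $n\leq0$, with $p_n\geq0$ and $|z_0|\geq1.16\,a$. They satisfy the two
recursions and, for $n\leq-1$,
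\[
\mu_n=p_n(z_n-z_{n+1}),\qquad p_n<a/2\;\Longrightarrow\;|z_{n+1}|\leq a .
\]
In particular $p_{-1}\geq a/2$.

\emph{Step 3: an energy.} Put $r=a/(1+\beta)$, so that $r\geq a/2$ and $a-r=\beta r$. Let
$\nu_n=\mu_n-rz_n$. Then $\nu_{n+1}=\beta(\mu_n+rz_{n+1})$, and so
\begin{equation}\label{eq:pm}
\nu_{n+1}/\beta-\nu_n=r(z_n+z_{n+1}),\qquad
\nu_{n+1}/\beta+\nu_n=(2p_n-r)(z_n-z_{n+1}).
\end{equation}
When $n\leq-1$ and $p_n\geq a/2$, put $H_n=r(2p_n-r)\geq\beta r^2$. Multiplying the two identities gives
\[
E_n:=z_n^2+\frac{\nu_n^2}{H_n}=z_{n+1}^2+\frac{\nu_{n+1}^2}{\beta^2H_n}.
\]
If also $p_{n+1}\geq a/2$, then $p_n\leq p_{n+1}/\sqrt{\beta_2}$ and $r(1-\beta^2)=a^2$ give
\[
H_{n+1}-\beta^2H_n=r(2p_{n+1}-2\beta^2p_n-a^2)\geq ra\beta\bigl(1-\beta/\sqrt{\beta_2}\bigr)>0 .
\]
Since $H_n$ is bounded, it follows that $E_n-E_{n+1}\geq c\,\nu_{n+1}^2$ for such $n\leq-2$.

\emph{Step 4: conclusion.} Suppose that $p_n\geq a/2$ for all $n\leq-1$. The energy is bounded, so
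$\nu_n\to0$ as $n\to-\infty$. By \eqref{eq:pm}, $z_n\to0$, and hence $p_n\to0$. This is a contradiction.

So there is a last $j\leq-2$ with $p_j<a/2$. Put $y=\max(a/2,|z_{j+1}|)$. Then
$|z_j|\leq y\leq\min(a,p_{j+1})$. Since $p_j\leq r$,
\[
|\nu_{j+1}|=\beta\,|p_jz_j+(r-p_j)z_{j+1}|\leq\beta ry,\qquad\text{so}\qquad
E_{j+1}\leq a^2+\frac{\beta^2ry^2}{2y-r}.
\]
The last fraction is convex in $y\in[a/2,a]$. Its values at the endpoints are $\beta a^2/4$ and
$\beta^2a^2/(1+2\beta)$, both at most $a^2/3$. Therefore
$z_0^2\leq E_{-1}\leq E_{j+1}\leq\frac43a^2<(1.16\,a)^2$, a contradiction.
\end{proof}

\begin{lemma}\label{lem:sign}
Inequality \eqref{eq:key} holds for all $n_0\leq k\leq n$.
\end{lemma}

\begin{proof}
For $j\geq n_0$, Lemmas~\ref{lem:step} and~\ref{lem:descent} give $u_j=x_j-x_{j+1}+O(he_j)$. Apply
Lemma~\ref{lem:amplitude} to $z_j=\sqrt b\,x_j$, $\mu_j=\sqrt b\,p_ju_j$ and $p_j$. It gives
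$|z_j|\leq Z:=1.16\,a$ for $j\geq n_0+N$, where $N$ is a constant. Since $D_j$ and $p_j$ are bounded, we
may assume $k\geq n_0+N$. Unmarked sums below run over $k\leq j\leq n$. By \eqref{eq:scalars},
\[
\sum D_j=Q-\sum u_jq_j,\qquad\text{where}\quad
Q=\sum_{j=k}^n\sum_{i=0}^j\frac{a\beta_1^{j-i}x_i^2}{p_j}.
\]

\emph{Upper bound for $\sum u_jq_j$.} Summation by parts gives
\[
\sum u_jq_j=\sum x_j(q_j-q_{j-1})+O\Bigl(1+h\sum e_j\Bigr).
\]
With $\delta_j=x_j-q_{j-1}$, we have $q_j=q_{j-1}+\alpha_j\delta_j$. Hence
\[
x_j(q_j-q_{j-1})+\tfrac12(q_j^2-q_{j-1}^2)
=\alpha_j\delta_j\bigl[2x_j-(1-\tfrac{\alpha_j}2)\delta_j\bigr]
\leq\frac{\alpha_jx_j^2}{1-\alpha_j/2}\leq2\alpha_jx_j^2 .
\]
The differences $q_j^2-q_{j-1}^2$ telescope, so
\begin{equation}\label{eq:negative}
\sum u_jq_j\leq2\sum\alpha_jx_j^2+C+Ch\sum e_j .
\end{equation}

\emph{Two lower bounds for $Q$.} If $x_j\neq0$, then $p_j^2=z_j^2/\alpha_j$, and therefore
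$p_{j+l}^2\leq p_j^2+lZ^2\leq(l+1)Z^2/\alpha_j$. All terms of $Q$ are nonnegative. For
$k\leq j\leq n-6$, the coefficient of $x_j^2$ in $Q$ is thus at least
\[
\sum_{l=0}^6\frac{a\beta_1^l}{p_{j+l}}
\geq\frac{\sqrt{\alpha_j}}{1.16}\sum_{l=0}^6\frac{(3/4)^l}{\sqrt{l+1}}
\geq\frac{2.37}{1.16}\sqrt{\alpha_j}\geq2.04\,\alpha_j .
\]
So $2\sum\alpha_jx_j^2\leq\frac{50}{51}Q+C$. Next,
$(1-\alpha_j)p_j\leq\sqrt{1-\alpha_j}\,p_j=\sqrt{\beta_2}\,p_{j-1}$. Keeping only the terms with $i=j$,
\[
Q\geq\frac ab\sum\alpha_jp_j\geq\frac ab\sum\bigl(p_j-\sqrt{\beta_2}\,p_{j-1}\bigr)\geq c\sum p_j-C .
\]
Combining these bounds with \eqref{eq:negative} and Lemma~\ref{lem:quiet}(ii), we get
\[
\sum D_j\geq\frac Q{51}-C-Ch\sum e_j\geq(c-Ch)\sum p_j-C .\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{th:adam}}\label{app:adam}

For $n\geq n_0$, put $s_n=h^2\sum_{j=n_0}^{n-1}D_j$ and $\sigma_n=\max_{n_0\leq k\leq n}s_k$. The
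increments of both are $O(h^2)$. By Lemmas~\ref{lem:sign} and~\ref{lem:quiet}(ii), for
$n_0\leq k\leq n$,
\begin{equation}\label{eq:variation}
0\leq\sigma_n-s_n\leq Ch^2,\qquad h^2\sum_{j=k}^{n-1}e_j\leq C(s_n-s_k)+Ch^2 .
\end{equation}
The same lemmas and $|D_j|\leq Ce_j$ show that $\sum D_j$ and $\sum p_j$ are comparable, up to an
additive constant. So are $\sum p_j$ and $\sum|x_j|$, because
$\sqrt b\,|x_j|\leq p_j\leq\sqrt{\beta_2}\,p_{j-1}+|x_j|$. Finally, $\|\nabla\loss(\tn j)\|_1$ is
comparable to $h|x_j|$. This proves the bounds on $\sigma_n$ in (b).

For $n\geq n_0$ we have $\tn n=\Pi_n+O(h)$, so Lemma~\ref{lem:step} becomes
\begin{equation}\label{eq:euler}
\Pi_{n+1}=\Pi_n-(s_{n+1}-s_n)\bK(\Pi_n)+O(h^3e_n).
\end{equation}
Let $\Phi_t$ be the flow of the $C^1$ field $-\bK$ on $\Gamma$. The sequence $\Phi_{s_n-s_k}(\Pi_k)$
satisfies the same recursion. While both sequences lie in $\mathcal C$, the distance $d_n$ between them
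therefore obeys $d_{n+1}\leq(1+Ch^2e_n)d_n+Ch^3e_n$. By \eqref{eq:variation} and the discrete Gr\"onwall
inequality, for each fixed $A$,
\begin{equation}\label{eq:window}
\|\Pi_n-\Phi_{s_n-s_k}(\Pi_k)\|\leq C_Ah\qquad\text{until $s_n-s_k$ first exceeds $A$, inclusive}.
\end{equation}
Let $\Sigma<\infty$, and take $k=n_0$ and $A=\Sigma$. Since $\Pi_{n_0}=\bz_0+O(h)$, we get
$\|\tn n-\bz(\sigma_n)\|\leq Ch$. By induction, this bound also keeps the iterates in $\mathcal C$. This
proves (b) for finite $\Sigma$.

Let $\Sigma=\infty$. The linearization of $-\bK$ at $\bz_*$ has negative eigenvalues. So there are $A$ and
a neighborhood $\mathcal N$ of $\bz_*$ in $\Gamma$ such that $\Phi_t$ is $\frac12$-Lipschitz on
$\mathcal N$ for $t\in[A,A+1]$, and orbits from $\mathcal N$ stay well inside $\mathcal C$. Use the finite
case until $\bz$ has permanently entered a much smaller neighborhood of $\bz_*$. Then split the run into
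successive windows, ending each one when $s_n$ has first grown by more than $A$. The last window may be
infinite. By \eqref{eq:window}, if $\|\Pi_n-\bz(s_n)\|$ equals $\delta$ at the start of a window, then it
is at most $C\delta+C_Ah$ inside the window and at most $\delta/2+C_Ah$ at its end. By induction it is
$O(h)$ throughout, and every window starts in $\mathcal N$. This completes (b).

For (a), the case $n\leq n_0$ is Lemma~\ref{lem:descent}, since $n_0h=T_0+O(h\log(1/h))$. For
$n_0\leq n\leq T/h$, we have $\Pi_n=\bz_0+O(h)$. Summing \eqref{eq:euler} and using \eqref{eq:variation}
gives $\Pi_n=\Pi_{n_0}-\sigma_n\bK(\bz_0)+O(h^2)$. Together with \eqref{eq:descent}, this proves
\eqref{eq:finite}.\qed

\section{Proof of Theorem~\ref{th:clock}}\label{app:clock}

\paragraph{Part (a).} If $\sigma_n\to\infty$, apply Theorem~\ref{th:adam}(b). Otherwise
\eqref{eq:variation} gives $\sum e_n<\infty$, so the trajectory has finite length and converges. Also
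$\sum p_n<\infty$ by Lemma~\ref{lem:sign}, so $x_n\to0$ and the limit lies in $\Gamma$.

\paragraph{Part (b).} Here $h$ is fixed, and constants may depend on it and on the trajectory. We show that
convergent trajectories enter sets whose volume shrinks faster than Adam contracts volume.

Suppose that $\tn n$ converges to a point of $\Gamma$. Then $\bmo^{(n)}\to0$ and $\bv^{(n)}\to0$. For large
$n$, put
\begin{gather*}
\chi_n=\chi(\tn n),\qquad y_{n,i}=m_i^{(n+1)}\exp(-\phi_i(\tn n)),\\
Y_n=\max_i|y_{n,i}|,\qquad\Omega_n=\max_iy_{n,i}-\min_iy_{n,i}.
\end{gather*}
The recursion for $\bmo^{(n)}$ reads $y_{n,i}=(\beta_1+o(1))y_{n-1,i}+a\chi_n$. Hence
\[
\Omega_n\leq\beta_1\Omega_{n-1}+o(1)Y_{n-1},\qquad|\chi_n|\leq C(Y_n+Y_{n-1}).
\]
By the mean value theorem, $\chi_n-\chi_{n+1}=\sum_i\Lambda_{n,i}y_{n,i}$. Each $\Lambda_{n,i}$ tends to
$+\infty$, because $\partial_i\chi>0$ and $v_i^{(n+1)}\to0$. So a convex combination of the $y_{n,i}$ is
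$o(1)(|\chi_n|+|\chi_{n+1}|)$, and
\[
Y_n\leq\Omega_n+o(1)(Y_{n-1}+Y_n+Y_{n+1}).
\]
It follows that the finite numbers $M_n=\sup_{j\geq n}\max(\Omega_j,Y_j)$ satisfy
$M_n\leq(\beta_1+o(1))M_{n-1}$.

Fix $\gamma_1>\beta_1$ with $\gamma_1^2<\beta_2$ and $\gamma_1^{d+1}<\beta_1^d$. We have shown that
$\|\bmo^{(n)}\|+|\chi_n|=O(\gamma_1^n)$, and this implies $\|\bv^{(n)}\|=O(\beta_2^n)$. Take increasing
compact sets $\mathcal C_N$ whose interiors cover $\mathcal U$. Every initial state in question belongs to
one of the sets $\mathcal E_N$ defined by
\[
\tn n\in\mathcal C_N,\qquad\|\bmo^{(n)}\|+|\chi_n|\leq N\gamma_1^n,\qquad
\|\bv^{(n)}\|\leq N\beta_2^n\qquad\text{for all }n\geq N.
\]
The image of $\mathcal E_N$ at time $n$ has volume at most $C_N\gamma_1^{(d+1)n}\beta_2^{dn}$. One step of
Adam first updates $(\bmo,\bv)$ with $\bt$ fixed, and then updates $\bt$ with $(\bmo,\bv)$ fixed. Both maps
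are injective and $C^1$, with Jacobian determinants $(\beta_1\beta_2)^d$ and $1$. So the volume of
$\mathcal E_N$ is at most $C_N(\gamma_1^{d+1}/\beta_1^d)^n$, which tends to zero.

\paragraph{Part (c).} Given the past, $\tn{n+1}$ is uniform in a ball of radius $h^J/(n+2)^2$. Since
$\chi(\bt+t\one)=\chi(\bt)+t$, integration along the direction $\one$ gives
\[
\mathbb P\bigl\{|\chi(\tn{n+1})|\leq h^{J+2}(n+2)^{-4}\bigr\}\leq Ch^2(n+2)^{-2}.
\]
With probability at least $1-h$, none of these events occurs. Assume so. If the $k$ indices ending at $j$ are
all quiet, then $|x_j|\leq C\gamma^k$ by Lemma~\ref{lem:quiet}(i), and hence $k\leq C\log((j+1)/h)$. So every
block of $\lceil C\log(n/h)\rceil$ consecutive indices below $n$ contains an active index $j$, for which
$p_{j+1}\geq c$. Lemma~\ref{lem:sign} now gives the bound on $\sigma_n$. The last claim follows from
Theorem~\ref{th:adam}(b) and $\|\bz(\sigma)-\bz_*\|\leq Ce^{-c\sigma}$.\qed

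\section{Proof of Theorem~\ref{th:lion}}\label{app:lion}

We first study a scalar model. For $\varphi\in(0,1)$, define integers $j_n$ by $j_n=-n$ for $n\leq0$ and
\[
j_{n+1}=j_n-\sign g_n\quad(n\geq0),\qquad\text{where}\quad
g_n=\sum_{k\geq0}w_ky_{n-k},\quad y_n=\varphi+j_n .
\]
Let $\tau=\sum_kkw_k$. Since $|g_n-y_n|\leq\tau$, the sequence $y_n$ moves toward zero whenever $|y_n|>\tau$.
So $|y_n|\leq\tau+1$ for all $n\geq0$.

\begin{lemma}\label{lem:margin}
For almost every $\varphi$, we have $\inf_{n\geq0}|g_n|>0$.
\end{lemma}

\begin{proof}
Put $\psi_n=(1-\rho_2)\sum_{k\geq1}\rho_2^{k-1}j_{n-k}$. Then
\[
g_n=\varphi+(1-\rho_1)j_n+\rho_1\psi_n,\qquad\psi_{n+1}=\rho_2\psi_n+(1-\rho_2)j_n .
\]
For $n\geq0$, the state $(j_n,\psi_n)$ lies in a square $[-A,A]^2$ that does not depend on $\varphi$.

Fix $k$ with $3\rho_2^k<1$. For $0\leq i<k$, we have $g_{n+i}=\varphi+\rho_1\rho_2^i\psi_n+t$, where $t$ is
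determined by $j_n,\ldots,j_{n+i}$ and belongs to a fixed finite set. Consider the finitely many distinct lines
$\varphi+\rho_1\rho_2^i\psi+t=0$ in the $(\varphi,\psi)$-plane. They have finitely many intersection points.
Hence, apart from a finite set, $(0,1)$ is covered by countably many intervals $I$ with the following property.
For some $\delta>0$, every rectangle $I\times I'$ with $I'\subset[-A,A]$ and $|I'|\leq\delta$ meets at most one
of the lines.

Fix such an $I$ and let $\varphi\in I$. Given $j_n$, and given that $\psi_n\in I'$, the next $k$ steps are
determined by the sign of a single affine form. So $(j_{n+k},\psi_{n+k})$ lies in one of three sets
$\{j\}\times I''$ with $|I''|\leq\rho_2^k|I'|$. By induction, all states with $\varphi\in I$ and $n\geq lk$ are
covered by $C_I3^l$ segments of length $\delta\rho_2^{lk}$. There are only finitely many states with
$0\leq n<lk$. Letting $l\to\infty$, we see that the closure of
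\[
\{-(1-\rho_1)j_n-\rho_1\psi_n:\ \varphi\in I,\ n\geq0\}
\]
has measure zero. Any $\varphi\in I$ with $\inf_n|g_n|=0$ belongs to this closure.
\end{proof}

We return to Lion, and again assume $\chi(\tn0)>0$. Write $T_0/h=N+\varphi$ with $N$ an integer; almost surely
$\varphi\in(0,1)$. We claim that if $\inf_{n\geq0}|g_n|>Ch$, then $\tn n=\bz_0+hy_{n-N}\one$ for all $n$.

This holds for $n\leq N$, because all gradients before step $N$ are positive. Suppose it holds up to some
$n\geq N$. We have $\partial_i\loss(\bz_0+t\one)=S(\bz_0)\partial_if(\bz_0)(t+O(t^2))$ and
$|y_{n-N-k}|\leq\tau+1+k$. The terms of $g_{n-N}$ with $k>n$ add up to an amount exponentially small in $1/h$.
Therefore
\[
\frac1{hS(\bz_0)\partial_if(\bz_0)}\sum_{k=0}^nw_k\partial_i\loss(\tn{n-k})=g_{n-N}+O(h)
\qquad\text{for every }i.
\]
All coordinates thus have the sign of $g_{n-N}$, which proves the claim.

The variable $T_0=\chi(\tn0)$ has a bounded density with bounded support. So the density of $\varphi$ is bounded
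uniformly in $h$. By Lemma~\ref{lem:margin}, $\mathbb P\{\inf_n|g_n|\leq Ch\}\to0$.\qed

\section{Proofs of Theorem~\ref{th:lower} and Corollary~\ref{cor:none}}\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
Assume $\chi(\tn0)>0$. For (b), enlarge $\mathcal C$ to a compact neighborhood of $\bz([-\Sigma',0])$. Where
$f>0$, we have $\|\nabla\loss\|_1=fS$, and so \eqref{eq:memoryless} reads
\[
\ttn{n+1}=\ttn n-h\one+h^2\Delta_n\Bigl(\frac Sf\,\one+\bk\Bigr)(\ttn n).
\]
Put $\tilde x_n=\chi(\ttn n)/h$, and note that $S/f=1/\chi+O(1)$. While $\tilde x_n\geq1/2$ and
$\ttn n\in\mathcal C$, we obtain
\begin{equation}\label{eq:tilde}
\tilde x_{n+1}=\tilde x_n-1+\frac{\Delta_n}{\tilde x_n}+O(h),\qquad
\Pi(\ttn{n+1})=\Pi(\ttn n)+h^2\Delta_n\bK(\ttn n)+O(h^4).
\end{equation}
The increments of $\tilde x_n$ are bounded, so $\tilde x_n\geq1/2$ during the first $c/h$ steps. After that
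$\Delta_n\geq0.9$, and $\tilde x_{n+1}\geq2\sqrt{\Delta_n}-1-O(h)\geq1/2$. Thus the iteration never meets $\Gamma$.

The first relation in \eqref{eq:tilde} has the form \eqref{eq:unit}. As in Lemma~\ref{lem:descent}, it gives
$\tilde x_n=(T_0/h-n)_++O(\log(1/h))$, and $\tilde x_n=O(1)$ for $n\geq2T_0/h$. Summing the second relation then
gives, for $n\leq T/h$,
\[
\Pi(\ttn n)=\bz_0+h\Delta\int_0^{nh}\bK(\bar\bt(t))\,dt+O(h^2\log(1/h)).
\]
Subtracting \eqref{eq:finite} proves (a).

For $n\geq2T_0/h$, the second relation in \eqref{eq:tilde} is Euler's method for $\dot\bz=+\bK(\bz)$ on $\Gamma$,
with step $h^2\Delta$ and local error $O(h^3)$. At $n=\lceil2T_0/h\rceil$, both $\Pi(\ttn n)$ and
$\bz(-\Delta h^2n)$ equal $\bz_0+O(h)$. The discrete Gr\"onwall inequality proves (b). In both parts, the
estimates keep the iterates in $\mathcal C$, by induction.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:none}]
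Suppose that $\bW$ exists. First let $T<T_0$. By Theorem~\ref{th:adam}(a), $\htn n=\bar\bt(nh)+o(1)$ stays in a
compact subset of $\mathcal U\setminus\Gamma$. Since $\Pi$ removes the sign step,
\[
\Pi(\htn n)=\bz_0-h\int_0^{nh}\bigl((\partial\Pi)\bW\bigr)(\bar\bt(t))\,dt+o(h).
\]
Comparison with \eqref{eq:finite} gives $\int_0^T((\partial\Pi)\bW+\Delta\bK)(\bar\bt(t))\,dt=0$. Divide by $T$
and let $T\to0$. Since $\tn0$ is arbitrary, $(\partial\Pi)(\bW+\Delta\bk)=0$ on $\mathcal U\setminus\Gamma$. So
$\bW+\Delta\bk$ is a multiple of $\one$ at every point, and consequently
\[
\Pi(\htn{n+1})=\Pi\bigl(\htn n+h^2\Delta\bk(\htn n)\bigr),
\]
however large $\bW$ is.

Now choose $\tn0$ with $\bK(\bz_0)\neq0$, and let $T>T_0$. Using $\htn n=\bar\bt(nh)+o(1)$ again, we get
$\Pi(\htn n)=\bz_0+h\Delta\int_0^{nh}\bK(\bar\bt(t))\,dt+o(h)$. At $n=\lfloor T/h\rfloor$, \eqref{eq:finite} gives
\[
\Pi(\htn n)-\Pi(\tn n)=\bigl[h\Delta(T-T_0)+\sigma_n\bigr]\bK(\bz_0)+o(h).
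\]
Since $\Delta>0$ and $\sigma_n\geq0$, this is not $o(h)$, a contradiction.
\end{proof}

\end{document}
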